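# Iterated convex underestimators on a box: dimension-free bounds on the number of rounds

Claude

*Autonomous unpublished manuscript*

***Abstract*— Given $m$ nonconvex constraints on the box $[-1,1]^n$, replace each one by all of its convex underestimators, and repeat on the smaller convex set so obtained, without branching. We find a number $R$, independent of $n$, such that $tR$ rounds bring the relaxation within $2^{1-t}$ of the convex hull of the $\epsilon$-feasible points, and $R$ rounds make it empty if there are none. For $C^2$ constraints whose values and first two derivatives are bounded by 1 with respect to the sup-norm, the least such $R$ is $m\exp\exp(\Theta(1/\epsilon))$, for $m\ge3$ and small $\epsilon$. For polynomial constraints of fixed degree $d\ge2$, bounded by 1 on the box, it is of order $m/\epsilon$ up to a power of $\log(1/\epsilon)$, with no logarithm when $d\le3$. These bounds count rounds, not arithmetic operations.**

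## I. Introduction

Consider the nonconvex problem

$$\mathbf P:\qquad f^*=\min\{f_0(x):\ f_j(x)\le0,\ j=1,\dots,m;\ x\in\mathbf B\},$$

where $\mathbf B=[-1,1]^n$. Global solvers bound $f^*$ from below by replacing each $f_j$ with a convex underestimator. The $\alpha$BB method [2] obtains one for any $C^2$ function by adding a separable quadratic. For polynomials, Lasserre and Thanh [1] use semidefinite programming to approach the convex polynomial underestimator of given degree that is best in $L_1$. Their aim is a tighter relaxation, and hence less branching.

Even convex envelopes leave a gap, because the constraints are convexified one at a time. How much of that gap can underestimators close with no branching at all? A relaxation is a smaller domain, and on a smaller domain there are better underestimators. So start from a compact convex set $\mathbf K_0\subset\mathbf B$ and define one *round* by

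$$\mathbf K_{k+1}=\{x\in\mathbf K_k:\ h(x)\le0\text{ whenever $h$ is convex and $h\le f_j$ on $\mathbf K_k$ for some }j\ge1\}.\tag{1}$$

The sets are the same if $h$ is restricted to convex polynomials of any fixed positive degree bound.

Procedures of this type have a long history. For 0–1 programs, lift-and-project reaches the convex hull in $n$ rounds [4], and sequential convexification was studied for reverse convex constraints in [3]. Closest to our question are the successive convex relaxations of Kojima and Tunçel [5], which use related operators for quadratic constraints. Kojima and Takeda [6] bounded their number of rounds in terms of the accuracy and of Euclidean data such as the diameter of $\mathbf K_0$. For (1), a Euclidean argument with the $\alpha$BB term gives about $mn/\epsilon$ rounds (Section V-B).

**Contribution.** We show that the number of variables can be removed from the bound. With $R$ and the normalizations as in the abstract:

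- For $C^2$ constraints, $R=m\lceil\exp\exp(C/\epsilon)\rceil$ suffices (Theorem 1).
- For polynomials of degree at most $d$, $R=O_d\big(m\epsilon^{-1}\log^{\lfloor d/2\rfloor-1}(2/\epsilon)\big)$ suffices (Theorem 2).
- The factor $m$, the double exponential, and the factor $1/\epsilon$ for polynomials are all necessary. Without a bound on second derivatives, no dimension-free bound exists (Theorem 3).

The main step is a property of smooth functions. At each point of the box there is a probability measure on the variables such that arbitrary changes to a set of variables of small measure barely move the function. It follows that the function is nearly constant on most steps of any long martingale in the box.

Kalton, Konyagin and Veselý [7] used martingales to study differences of convex functions, and showed that $C^{1,1}$ functions on $L_\infty$ need not be such differences. Cepedello Boiso [8] showed that all Lipschitz functions on a Banach space can be approximated by such differences, uniformly on bounded sets, only if the space is superreflexive. Decompositions of polynomials are studied in [15].

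Our proofs also draw on ideas from elsewhere. Lemma 2 is a quantitative relative of the weak continuity theorems for smooth functions in [9], [10]. The measures in Lemma 3 are the fractional certificates of query complexity, known for bounded polynomials [11], and their overlap property adapts an argument for Boolean functions [12]. The use of Hilbert's inequality comes from the lower bound for quantum ordered search [13]. Theorem 2 uses Blei's multilinear Grothendieck inequality [14].

## II. Notation and definitions

The letters $c,C$ denote positive absolute constants, and $C_d$ depends only on $d$. Their values may change between occurrences. Put $\|f\|=\max_{\mathbf B}|f|$ and, for $f\in C^2(\mathbf B)$,

$$\|f\|_{(2)}=\max\{|f(x)|,\ |\nabla f(x)'v|,\ |v'\nabla^2f(x)w|:\ x,v,w\in\mathbf B\}.$$

If $\|f\|_{(2)}\le1$, then $\|\nabla f(x)\|_1\le1$ and $\|\nabla f(x)-\nabla f(y)\|_1\le\|x-y\|_\infty$. This norm is bounded independently of $n$ for averages of uniformly smooth terms in a few variables each. The same holds for dense forms $x'Ax/n$ with $A$ of bounded spectral norm.

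Let $\mathbf F_\epsilon=\{x\in\mathbf K_0:f_j(x)\le\epsilon,\ j=1,\dots,m\}$ be the set of $\epsilon$-feasible points. The convex envelope of a continuous $f$ on a compact convex set $\mathbf K$ is the supremum of its affine underestimators, and its value at $x$ is

$$\min\{\mathbb Ef(Y):\ Y\text{ is a finitely supported random point of }\mathbf K,\ \mathbb EY=x\}.\tag{2}$$

Hence the $\mathbf K_k$ are nested compact convex sets containing $\operatorname{conv}\mathbf F_0$.

Unless stated otherwise, a *martingale* $X_0,\dots,X_N$ takes values in $\mathbf B$, lives on a finite probability space with a filtration $(\mathcal F_k)$, and has $\mathcal F_0$ trivial. The *drift* of $f$ at step $k$ is

$$\Delta_k=\mathbb E[f(X_k)\mid\mathcal F_{k-1}]-f(X_{k-1}).$$

Call $k$ an *$\epsilon$-step* if $|\Delta_k|>\epsilon$. Let $J(f,\epsilon)$ be the supremum, over all martingales, of the expected number of $\epsilon$-steps.

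*Proposition 1 (Hilbert's inequality [16]):* For $a,b\in\ell_2$, $\ \sum_{p,q\ge0}|a_pb_q|/(p+q+1)\le\pi\|a\|_2\|b\|_2$.

## III. Main result

We look for an integer $R$ such that

$$\mathbf K_{tR}\subset(1-2^{-t})\operatorname{conv}\mathbf F_\epsilon+2^{-t}\,\mathbf K_0,\qquad t=1,2,\dots\tag{3}$$

Then every point of $\mathbf K_{tR}$ is within $2^{1-t}$ of $\operatorname{conv}\mathbf F_\epsilon$ in the sup-norm. If $\mathbf F_\epsilon$ is empty, (3) says that $\mathbf K_R$ is empty.

*Theorem 1:* Let $0<\epsilon\le1$ and $\|f_j\|_{(2)}\le1$ for $j=1,\dots,m$. For every $n$ and every compact convex $\mathbf K_0\subset\mathbf B$, (3) holds with $R=m\lceil\exp\exp(C/\epsilon)\rceil$.

*Theorem 2:* If instead the $f_j$ are polynomials of degree at most $d$, where $d\ge2$, and $\|f_j\|\le1$, then (3) holds with

$$R=m\left\lceil C_d\,\epsilon^{-1}\big(\log(2/\epsilon)\big)^{\lfloor d/2\rfloor-1}\right\rceil.$$

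To apply these results to $\mathbf P$, normalize $f_0$ like the constraints. Add a variable $x_0\in[-1,1]$ and the constraint $(f_0(x)-x_0)/2\le0$, and let $\beta_k=\min_{\mathbf K_k}x_0$. With $R$ computed for $m+1$ constraints,

$$f^*_\epsilon-2\epsilon-2^{1-t}\le\beta_{tR}\le f^*,$$

where $f_\epsilon^*$ is the value of $\mathbf P$ with constraints relaxed to $f_j\le\epsilon$.

### A. From rounds to martingales

*Lemma 1:* (a) The inclusion (3) holds for every positive integer $R\ge2\sum_jJ(f_j,\epsilon)$.

(b) Let $N$ be even. If $\sum_k\mathbb E|\Delta_k|\le N\epsilon/4$ for every martingale of length $N$, then $J(f,\epsilon)\le N$.

*Proof:* (a) Let $x\in\mathbf K_{k+R}$. We build a martingale of length $R$ with $X_0=x$. Once it reaches $\mathbf F_\epsilon$, it stays put. Otherwise $X_l\in\mathbf K_{k+R-l}$ and $f_j(X_l)>\epsilon$ for some $j$. By (1) and (2), we can choose $X_{l+1}\in\mathbf K_{k+R-l-1}$ with conditional mean $X_l$ and $\mathbb E[f_j(X_{l+1})\mid\mathcal F_l]\le0$. This is an $\epsilon$-step for $f_j$. Therefore

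$$R\,\mathbb P(X_R\notin\mathbf F_\epsilon)\le\sum_jJ(f_j,\epsilon)\le R/2.$$

As $X_R\in\mathbf K_k$, we get $x=\mathbb EX_R\in\frac12\operatorname{conv}\mathbf F_\epsilon+\frac12\mathbf K_k$. Iteration gives (3).

(b) Let $\kappa_1<\kappa_2<\cdots$ be the $\epsilon$-steps of an arbitrary martingale. Since $\Delta_k$ is $\mathcal F_{k-1}$-measurable, both $\kappa_l-1$ and $\kappa_l$ are stopping times. If $\kappa_l$ does not exist, replace both by the final time.

Sampling at $0,\kappa_1-1,\kappa_1,\dots,\kappa_{N/2}-1,\kappa_{N/2}$ gives a martingale of length $N$. When $\kappa_{N/2}$ exists, its absolute drifts add up to more than $N\epsilon/2$. So this event has probability at most $1/2$. Repeating the argument conditionally, there are at least $tN/2$ $\epsilon$-steps with probability at most $2^{-t}$. Their expected number is thus at most $N$. ∎

### B. Changing few variables

In the next lemma the coordinates of $Y$ may depend on each other in any way.

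*Lemma 2:* Let $\|f\|_{(2)}\le1$, $x\in\mathbf B$ and $M\ge1$. Let $Y$ be a finitely supported random point of $\mathbf B$ with $\mathbb P(Y_i\ne x_i)\le e^{-5M}$ for every $i$. Then

$$|\mathbb Ef(Y)-f(x)|\le18/M.$$

*Proof:* We hide one copy of $Y-x$ among many randomly damped copies. Put $\delta=e^{-5M}$ and $L=\lceil e^{3M}\rceil$, and let $h^1,\dots,h^L$ be independent copies of $Y-x$. For $r\in[0,\infty)^L$, write $\bar r_j=\min(r_j,1)$ and

$$z_i(r)=x_i+\max_j\bar r_j\,(h_i^j)_+-\max_j\bar r_j\,(h_i^j)_-.$$

Since $(h_i^j)_+\le1-x_i$ and $(h_i^j)_-\le1+x_i$, we have $z(r)\in\mathbf B$ and $\|z(r)-z(\tilde r)\|_\infty\le2\|r-\tilde r\|_\infty$. If $r_j=0$, then $z(r)$ does not depend on $h^j$.

Let $\rho_1,\dots,\rho_L$ be exponential variables of mean $1/M$, independent of each other and of the $h^j$. For $t\in[0,1]$ put

$$r^0(t)=(t\rho_1,t\rho_2,\dots,t\rho_L),\qquad r^1(t)=(1,t\rho_2,\dots,t\rho_L),$$

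and $E_q(t)=\mathbb Ef(z(r^q(t)))$ for $q=0,1$. Then $E_0(0)=f(x)$ and $E_1(0)=\mathbb Ef(Y)$.

*Step 1: the gradient is small on the coordinates that move.* Fix $q$. Let $G(r)=\nabla f(z(r))$, and let $A$ be the union of the supports of the $h^j$ with $j>q$. We claim that for $t>0$,

$$\mathbb E\sum_{i\in A}|G_i(r^q(t))|\le2t/M+L\delta.\tag{4}$$

For $i\in A$, let $j(i)$ be the first $j>q$ with $h_i^j\ne0$. As a function of $(r_j)_{j>q}$, the map $G$ is 2-Lipschitz from $\ell_\infty$ to $\ell_1$, and so differentiable almost everywhere. At a point of differentiability, averaging over independent signs $\sigma_j$ gives

$$\sum_{i\in A}|\partial_{j(i)}G_i|\le\mathbb E_\sigma\sum_i\Big|\sum_{j>q}\sigma_j\partial_jG_i\Big|\le2.\tag{5}$$

If $\varphi$ is Lipschitz and $\rho$ is exponential with mean $\tau$, then

$$\mathbb E|\varphi(\rho)|\le|\varphi(0)|+\int_0^\infty|\varphi'(s)|e^{-s/\tau}ds=|\varphi(0)|+\tau\,\mathbb E|\varphi'(\rho)|.$$

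Condition on the $h^j$, apply this to $G_i$ in the variable $r_{j(i)}$ with $\tau=t/M$, and sum over $i\in A$. By (5), the derivative terms contribute at most $2t/M$. The remaining terms contribute at most

$$\sum_{j>q}\sum_i\mathbb E\Big[\mathbf 1\{h_i^j\ne0\}\,\big|G_i\big(r^q(t)\text{ with $r_j$ set to }0\big)\big|\Big].$$

The two factors in the expectation are independent, and $\|G\|_1\le1$. So this sum is at most $L\delta$, which proves (4).

*Step 2: the damped copies have little effect.* The Lipschitz bounds give $|E_q(1/L)-E_q(0)|\le(2/L)\,\mathbb E\sum_j\rho_j=2/M$. The derivative of $\min(t\rho_j,1)$ in $t$ is at most $1/t$. Hence $z_i(r^q(t))$ moves at speed at most $2/t$, and it is constant for $i\notin A$. By (4),

$$|E_q(1)-E_q(0)|\le\frac2M+\int_{1/L}^1\frac2t\Big(\frac{2t}M+L\delta\Big)dt\le\frac6M+2L\delta\log L.$$

*Step 3: the undamped copy is hidden.* At $t=1$, let $\nu$ be the number of $j$ with $\bar r_j=1$. By symmetry, the conditional law of $z$ given $\nu$ is the same for $q=0$ and $q=1$.

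With $p=e^{-M}$, the law of $\nu$ is $\mathrm{Bin}(L,p)$ for $q=0$ and $1+\mathrm{Bin}(L-1,p)$ for $q=1$. The second law has density $\nu/(Lp)$ with respect to the first. Taking the expectation under the first,

$$|E_1(1)-E_0(1)|\le\mathbb E|\nu/(Lp)-1|\le(Lp)^{-1/2}\le1/M.$$

The total error is at most $13/M+4L\delta\log L$, and $4L\delta\log L\le32Me^{-2M}\le5/M$. ∎

*Lemma 3:* Let $\|f\|_{(2)}\le1$, $0<\eta\le1$ and $\delta=\frac12e^{-90/\eta}$. There are probability measures $\mu_x$ on $\{1,\dots,n\}$ such that, for all $x,y\in\mathbf B$:

(a) if $\mu_x\{i:y_i\ne x_i\}\le\delta$, then $|f(y)-f(x)|\le\eta$;

(b) if $|f(y)-f(x)|>3\eta$, then $\sum_{i:\,|x_i-y_i|>\eta}\min(\mu_x(i),\mu_y(i))>\delta$.

*Proof:* (a) Fix $x$. Consider the finite family of sets $\{i:y_i\ne x_i\}$, where $y$ ranges over the points with $f(y)>f(x)+\eta$. By Lemma 2 with $M=18/\eta$, every probability distribution on this family covers some index with probability greater than $2\delta$. By the minimax theorem, some probability measure $\mu^+$ gives mass greater than $2\delta$ to every set of the family. Define $\mu^-$ likewise from the points with $f(y)<f(x)-\eta$, and take $\mu_x=(\mu^++\mu^-)/2$.

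(b) Suppose the sum is at most $\delta$, and let $I=\{i:|x_i-y_i|>\eta\}$. Obtain $\tilde x$ from $x$ by replacing $x_i$ with $y_i$ for those $i\in I$ with $\mu_x(i)\le\mu_y(i)$. Obtain $\tilde y$ from $y$ by replacing $y_i$ with $x_i$ on the rest of $I$. Both points lie in the box.

By (a), $|f(\tilde x)-f(x)|\le\eta$ and $|f(\tilde y)-f(y)|\le\eta$. Also $\|\tilde x-\tilde y\|_\infty\le\eta$. Hence $|f(x)-f(y)|\le3\eta$. ∎

### C. Smooth functions along a martingale

*Lemma 4:* Let $\|f\|_{(2)}\le1$, $0<\eta\le1$ and $N\ge\exp\exp(C/\eta)$. Every martingale of length $N$ satisfies

$$\sum_{k=1}^N\mathbb E|f(X_k)-f(X_{k-1})|\le7\eta N.$$

*Proof:* Take $\delta$ and $\mu_x$ from Lemma 3, and write $\mu_k=\mu_{X_k}$. Fix a coordinate $i$ and cut $\{0,\dots,N\}$ into consecutive blocks. A new block begins as soon as $X_{k,i}$ differs by more than $\eta/2$ from its value at the start of the current block. So if $|X_{l,i}-X_{k,i}|>\eta$, then $k$ and $l$ lie in different blocks.

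Let $\nu_k$ be the number of blocks that begin after time $k$. Blocks begin at stopping times. The increments of the $i$th coordinate between these times are orthogonal, with total conditional second moment at most 1. Thus, after any stopping time, the conditional expected number of new blocks is at most $Q=1+4/\eta^2$. Applying this twice gives $\mathbb E[\nu_k(\nu_k-1)\mid\mathcal F_k]\le2Q^2$, and so

$$\mathbb E[(1+\nu_k)^2\mid\mathcal F_k]\le1+3Q+2Q^2\le150/\eta^4.\tag{6}$$

Let $m_b$ be the sum of $\mu_k(i)$ over the times $k$ in block $b$. The number $1+\nu_k$ is constant on each block, and takes distinct positive integer values on distinct blocks. Proposition 1 for each pair of blocks, followed by Cauchy–Schwarz, gives

$$\sum_{\substack{k<l\\|X_{l,i}-X_{k,i}|>\eta}}\frac{\sqrt{\mu_k(i)\mu_l(i)}}{l-k}\le\frac\pi2\Big(\sum_b\sqrt{m_b}\Big)^2\le\frac{\pi^3}{12}\sum_k(1+\nu_k)^2\mu_k(i).$$

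As $\mu_k$ is $\mathcal F_k$-measurable, we can take expectations using (6) and then sum over $i$. Put

$$a_s=\sum_{k=0}^{N-s}\mathbb P\big(|f(X_{k+s})-f(X_k)|>3\eta\big).$$

Lemma 3(b) now yields

$$\sum_{s=1}^N\frac{a_s}s\le\Lambda:=\frac{400(N+1)}{\delta\eta^4}.$$

Hence $\sum_{s\le\sqrt N}(a_s+a_{s+1})/s\le3\Lambda$, and some $s\le\sqrt N$ satisfies $a_s+a_{s+1}\le6\Lambda/\log N$. For $k\le N-s$, compare both $f(X_{k-1})$ and $f(X_k)$ with $f(X_{k+s})$. Since $|f|\le1$,

$$\sum_{k=1}^N\mathbb E|f(X_k)-f(X_{k-1})|\le6\eta N+\frac{12\Lambda}{\log N}+2\sqrt N.$$

The last two terms add up to at most $\eta N$ once $\log N\ge e^{C/\eta}$ with $C$ large enough. ∎

*Proof of Theorem 1:* We have $\mathbb E|\Delta_k|\le\mathbb E|f(X_k)-f(X_{k-1})|$. So Lemma 4 with $\eta=\epsilon/28$ and Lemma 1(b) give

$$J(f,\epsilon)\le\exp\exp(C/\epsilon)\qquad\text{whenever }\|f\|_{(2)}\le1.\tag{7}$$

Now apply Lemma 1(a). ∎

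## IV. Polynomial constraints

For a real $d$-linear form $T$, let $\|T\|$ be the maximum of $|T|$ on vectors of sup-norm at most 1. We need the following version of Blei's inequality, and include the standard truncation proof.

*Proposition 2 (Blei [14]):* Take a simple graph on $\{1,\dots,d\}$, with a variable $s_e$ in a $\sigma$-finite measure space for each edge $e$. For each vertex $a$ and index $i$, let $\Phi_{a,i}$ be a complex function of $(s_e)_{e\ni a}$ with $L_2$-norm at most 1. If $a$ is isolated, this means a number of modulus at most 1. Then

$$\Big|\sum_{i_1,\dots,i_d}T_{i_1\dots i_d}\int\prod_a\Phi_{a,i_a}\,ds\Big|\le C_d\|T\|.$$

*Proof:* At the cost of a factor $2^d$, consider only real functions. For a fixed graph and $T$, let $\kappa$ be the supremum of the left side over all spaces and functions. It is finite, by repeated Cauchy–Schwarz.

Expand in an orthonormal basis for each edge, and replace the basis functions by independent standard Gaussians. This turns $\Phi_{a,i}$ into a random variable $\phi_{a,i}$ with $\mathbb E\phi_{a,i}^2\le1$ and $\mathbb E\phi_{a,i}^4\le3^d$. The integral becomes $\mathbb E\prod_a\phi_{a,i_a}$.

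Truncating $\phi_{a,i}$ at level $M$ changes it by at most $3^{d/2}/M$ in $L_2$. Truncate one vertex at a time. Each of the $d$ error terms has the original form, with Gaussian spaces on the edges. Hence $\kappa\le M^d\|T\|+d\,3^{d/2}\kappa/M$. Take $M=2d\,3^{d/2}$. ∎

*Lemma 5:* Let $f$ have degree at most $d$, with $d\ge2$ and $\|f\|\le1$. Every martingale of length $N\ge2$ satisfies $\sum_k\mathbb E|\Delta_k|\le C_d(\log N)^{\lfloor d/2\rfloor-1}$.

*Proof:* Adjoin a coordinate equal to 1. By splitting $f$ into homogeneous parts and polarizing, write $f(x)=T(x,\dots,x)$ with $\|T\|\le C_d$.

Realize the martingale by letting the increment $W_k-W_{k-1}$ of a Brownian motion select its $k$th transition. Then $X(t)=\mathbb E[X_N\mid W_s,\,s\le t]$ stays in the box and satisfies $X(k)=X_k$. In this proof $X_i(t)$ denotes its $i$th coordinate. By martingale representation, $dX_i=\sigma_i\,dW$. Put $\theta_i=2X_i\sigma_i$ and $V_i(s,u)=\int_s^u\sigma_i^2$. Itô's formula gives

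$$\int_s^u\theta_i\,dW\le1-V_i(s,u),\qquad\int_s^u\theta_i^2\le4V_i(s,u).\tag{8}$$

*Step 1: removing the drift of a monomial.* Fix indices $i_1,\dots,i_d$ and a time $t$. Abbreviate $X_{i_a},\sigma_{i_a},\theta_{i_a}$ to $X_a,\sigma_a,\theta_a$, and put $\theta_A=\sum_{a\in A}\theta_a$. Let $Y_\emptyset=1$. For nonempty $A\subset\{1,\dots,d\}$ and $u\ge t$, define recursively

$$b_A=\sum_{\{a,a'\}\subset A}\sigma_a\sigma_{a'}Y_{A\setminus\{a,a'\}}+\sum_{a\in A}\sigma_a\theta_{A\setminus\{a\}}Y_{A\setminus\{a\}},$$

$$Y_A(u)=-\int_t^u\exp\Big(\int_s^u\theta_A\,dW-\frac12\int_s^u\theta_A^2\Big)b_A(s)\,ds.$$

Then $dY_A=\theta_AY_A\,dW-b_A\,du$. Set

$$Z_t(u)=\sum_AY_A(u)\prod_{a\notin A}X_a(u).$$

In Itô's formula for $Z_t$, the second-order terms add up to $\sum_Ab_A\prod_{a\notin A}X_a\,du$. They cancel the drifts of the $Y_A$. So $Z_t$ is a local martingale, with $Z_t(t)=\prod_aX_a(t)$.

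*Step 2: expansion over forests.* Unrolling the recursion expresses $Y_A(u)$ as a signed sum over forests on $A$. Each component has one root edge $\{a,a'\}$, and its other edges $p\to a$ point away from the root edge. Each edge carries a time in $(t,u)$. Let $s_a$ be the time of the root edge containing $a$, or else of the edge entering $a$. The term of a forest is the integral over the edge times of

$$e^{-\frac12\int_t^u\Theta^2}\prod_{a\in A}\Phi_{a,i_a},\qquad\Theta(v)=\sum_{a\in A}\theta_a(v)\mathbf 1\{v>s_a\},$$

where

$$\Phi_{a,i}=\sigma_i(s_a)\exp\Big(\int_{s_a}^u\theta_i\,dW\Big)\prod_{a\to a'}\theta_i(s_{a'})\mathbf 1\{s_{a'}>s_a\}.$$

If $a$ has $q$ outgoing edges, (8) gives, almost surely,

$$\|\Phi_{a,i}\|_2^2\le\int_t^u\sigma_i(s)^2e^{2-2V_i(s,u)}\big(4V_i(s,u)\big)^q\,ds\le\int_0^\infty e^{2-2V}(4V)^q\,dV\le C_d.\tag{9}$$

By Cauchy–Schwarz, $Z_t$ is bounded, and so it is a true martingale. We regard the indices $a\notin A$ as isolated vertices, with $\Phi_{a,i}=X_i(u)$.

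*Step 3: summing the drifts.* View $Z_t(N)$ as a tensor indexed by $(i_1,\dots,i_d)$, and let $\xi_k$ be the sign of $\Delta_k$. Since $\xi_k$ is known at time $k-1$,

$$\sum_k\mathbb E|\Delta_k|=\mathbb E\Big\langle T,\ \sum_k\xi_k\big(Z_k(N)-Z_{k-1}(N)\big)\Big\rangle.$$

We bound the pairing for each path of $W$. The earliest time in a forest belongs to a root edge. So the tensor on the right is a signed sum of the nonempty forest integrals with $t=0$ and $u=N$, each with an extra factor $\xi_{\min(k_1,\dots,k_r)}$. Here $k_1,\dots,k_r$ are the times of the root edges, rounded up, and $r\le\lfloor d/2\rfloor$.

Two factors still couple different vertices. The first is

$$\xi_{\min(k_1,\dots,k_r)}=\sum_l\xi_{k_l}\prod_{j<l}\mathbf 1\{k_j>k_l\}\prod_{j>l}\mathbf 1\{k_j\ge k_l\}.$$

Each indicator is the integral of $e^{\mathrm i\omega(k_j-k_l)}$ against a Dirichlet kernel of $L_1$-norm at most $C\log N$. Thus this factor is an integral of products $\prod_l\chi_l(k_l)$, with $|\chi_l|\le1$, against a measure of mass at most $r(C\log N)^{r-1}$.

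For the second factor, an independent Brownian motion $W'$ gives

$$e^{-\frac12\int_0^N\Theta^2}=\mathbb E'\prod_{a\in A}\exp\Big(\mathrm i\int_{s_a}^N\theta_{i_a}\,dW'\Big).$$

Each $\chi_l$ and each phase can be absorbed into one $\Phi_{a,i_a}$ without increasing its norm. By (9) and Proposition 2, each forest contributes at most $C_d(\log N)^{r-1}$. The number of forests depends only on $d$. ∎

*Proof of Theorem 2:* By Lemma 5, the hypothesis of Lemma 1(b) holds for some even $N\le C_d\,\epsilon^{-1}(\log(2/\epsilon))^{\lfloor d/2\rfloor-1}$. Apply Lemma 1(a). ∎

## V. Comparing with lower bounds and with the $\alpha$BB term

### A. Lower bounds

*Theorem 3:* There are $c,\epsilon_0>0$ with the following property. Let $m\ge3$. In each case below, there is a system of $m$ constraints in some dimension $n$, with $\mathbf K_0=\mathbf B$, such that $\mathbf F_\epsilon=\emptyset$ but $\mathbf K_k\ne\emptyset$ for all $k\le R_0$.

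(a) $\|f_j\|_{(2)}\le1$, $\epsilon\le\epsilon_0$, and $R_0=m\exp\exp(c/\epsilon)$.

(b) The $f_j$ are quadratic, $\|f_j\|\le1$, $\epsilon\le\epsilon_0$, and $R_0=cm/\epsilon$.

(c) The $f_j$ have degree at most $d$, where $d\ge2$, $\|f_j\|\le1$, $\epsilon=1/8$, and $R_0=cm2^{d/2}$.

(d) The $f_j$ are smooth, $|f_j|\le1$, $\|\nabla f_j\|_1\le1$, $\epsilon=\epsilon_0$, and $R_0=n/2$ with $n$ arbitrarily large.

*Proof:* Let $S_l=\{-1,1\}^l\times\{0\}^{p-l}$ for $0\le l\le p$. Suppose that $u:[-1,1]^p\to\mathbb R$ satisfies

$$u=(-1)^l\text{ on }S_l\text{ for }l<p,\qquad u=0\text{ on }S_p.\tag{10}$$

Take $q=\lfloor(m-1)/2\rfloor\ge m/4$ groups $x^1,\dots,x^q$ of $p$ variables each, and put $t_b=(x_p^b)^2$. Impose the constraints

$$f_b^\pm=4\epsilon\big(1-t_b\pm u(x^b)\big)\le0\quad(b=1,\dots,q),\qquad\bar f=4\epsilon\Big(\frac2q\sum_bt_b-1\Big)\le0,$$

repeating one of them if $m$ is even. If all $f_b^\pm\le\epsilon$, then all $t_b\ge3/4$ and $\bar f\ge2\epsilon$. So $\mathbf F_\epsilon=\emptyset$.

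We claim that $x\in\mathbf K_k$ whenever $x^b\in S_{l_b}$ for all $b$ and $k+\sum_bl_b\le qp/2$. This is clear for $k=0$. Assume it for $k$, and let $x$ satisfy the condition for $k+1$. Then $x\in\mathbf K_k$. Also $\bar f(x)\le0$, since at most $q/2$ groups have $l_b=p$.

By (10), $f_b^\pm$ vanishes either at $x$, or at both points obtained by setting $x^b_{l_b+1}$ to $1$ and to $-1$. These two points lie in $\mathbf K_k$ and have midpoint $x$. So every convex underestimator of $f_b^\pm$ on $\mathbf K_k$ is nonpositive at $x$, which proves the claim. In particular, $0\in\mathbf K_k$ for all $k\le qp/2=n/2$.

It remains to choose $u$. For (b), take $p=\lfloor1/(12\epsilon)\rfloor$ and

$$u=1+2\sum_{i<p}(-1)^ix_i^2+(-1)^px_p^2,$$

so that $\|u\|\le2p$.

For the other cases, let $p=2^D-1$. Binary search determines $l$ from $x\in S_l$ by reading $D$ of the values $x_i^2$. If the $a$th value read on the way to $l$ is $x_i^2$, put $v_{l,a}=x_i^2$ when the answer is 0, and $v_{l,a}=1-x_i^2$ when it is 1. Then $0\le v_{l,a}\le1$, and $v_{l,a}=0$ on $S_l$. For $l\ne l'$ there is an $a$ with $v_{l,a}+v_{l',a}=1$.

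For (c), take $D=\lfloor d/2\rfloor$ and $u=\sum_{l<p}(-1)^l\prod_a(1-v_{l,a})$. The products for $l=0,\dots,p$ add up to 1, so $\|u\|\le1$.

For (a) and (d), let $D\ge2$ and $\lambda=4\log D$. Fix a smooth $\varphi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,1/4]$ and to 0 on $[1/3,\infty)$. Put

$$s_l=\frac1\lambda\log\sum_{a=1}^De^{\lambda v_{l,a}},\qquad u=\sum_{l<p}(-1)^l\varphi(s_l).$$

We have $s_l=1/4$ on $S_l$ and $s_l\ge\max_av_{l,a}$ everywhere. So at any point at most one $l$ has $s_l<1/2$. This gives (10), and shows that locally at most one term of $u$ is nonzero.

Differentiation gives $\|\nabla s_l\|_1\le2$ and $|v'\nabla^2s_l\,w|\le2+4\lambda$ for $v,w$ in the box. Hence

$$|u|\le1,\qquad\|\nabla u\|_1\le C,\qquad\|u\|_{(2)}\le C\log D.$$

Taking $D=\lfloor e^{c'/\epsilon}\rfloor$ with $c'$ small proves (a). Letting $D\to\infty$ at a fixed small $\epsilon$ proves (d). ∎

### B. The size of the additional term

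If $\|f\|_{(2)}\le1$, the $\alpha$BB term $g=\frac12\sum_i(x_i^2-1)$ makes both $g+f$ and $g-f$ convex. Each $\epsilon$-step then raises the conditional mean of $g$ by more than $\epsilon$. Since $-n/2\le g\le0$, we get $J(f,\epsilon)\le n/(2\epsilon)$, and (3) holds with $R=\lceil mn/\epsilon\rceil$.

Theorem 1 improves on this bound only for very large $n$, which is unavoidable by Theorem 3(a). Its proof also supplies an additional term of dimension-free size, if an error $\epsilon$ is allowed.

*Corollary 1:* Let $\|f\|_{(2)}\le1$ and $0<\epsilon\le1$. There are convex functions $g,h$ on $\mathbf B$ with

$$-\exp\exp(C/\epsilon)\le g\le0,\qquad f+g-\epsilon\le h\le f+g.$$

*Proof:* Let $J(x)$ be defined like $J(f,\epsilon)$, using only martingales that start at $x$. For finitely supported $Y$ with mean $x$, concatenation of martingales gives

$$J(x)\ge\mathbb EJ(Y)+\mathbf 1\{|\mathbb Ef(Y)-f(x)|>\epsilon\}.$$

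So $g=-2J$ is convex and, since $|f|\le1$, satisfies $\mathbb E(f+g)(Y)\ge(f+g)(x)-\epsilon$. Let $h(x)$ be the infimum of $\mathbb E(f+g)(Y)$ over all such $Y$. The bound on $g$ follows from (7). ∎

As a result, a single underestimator per constraint and per round suffices to detect that $\mathbf F_{2\epsilon}=\emptyset$. Take $g_j,h_j$ for each $f_j$, put $G=\sum_jg_j$, and let $\gamma$ be the supremum of $G$ on the current set. On that set, $h_j+(G-g_j)-\gamma$ is a convex underestimator of $f_j$. Requiring these $m$ functions to be nonpositive lowers $\gamma$ by at least $\epsilon$. The set is therefore empty after at most $m\exp\exp(C/\epsilon)$ rounds.

## VI. Conclusion

For normalized smooth constraints on a box, the number of rounds of convex underestimation needed for a given accuracy does not depend on the number of variables. In the worst case it is linear in the number of constraints. It is doubly exponential in $1/\epsilon$ for general $C^2$ functions, and nearly linear in $1/\epsilon$ for polynomials of fixed degree.

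A round of (1) uses exact convex envelopes, which are hard to compute in general, so these results do not give a polynomial-time algorithm. We do not know for which classes of constraints comparable bounds hold when each round uses only underestimators certified at a fixed level of the semidefinite hierarchy of [1].
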